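\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\A}{\bm{A}}
\newcommand{\I}{\bm{I}}
\newcommand{\K}{\bm{K}}
\newcommand{\Pb}{\bm{P}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\Sm}{\bm{S}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\thb}{\bm{\theta}}
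\newcommand{\xib}{\bm{\xi}}
\newcommand{\etab}{\bm{\eta}}
\newcommand{\bt}{\bm{\beta}}
\newcommand{\bh}{\hat{\bm{\beta}}}
\newcommand{\bst}{\bm{\beta}_\star}
\newcommand{\bs}{\bm{\beta}^{s}}
\newcommand{\bstt}{\bm{\beta}^{s2t}}
\newcommand{\ab}{\bm{a}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\rb}{\bm{r}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}

\title{A Short Analysis of High-dimensional Knowledge Distillation:\\ Risk Characterization via Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
In knowledge distillation, a target model learns from labels produced by a surrogate model. Ildiz, Gozeten, Taga, Mondelli and Oymak characterized the risk of this procedure for ridgeless regression when \emph{(i)} the surrogate is fixed, and \emph{(ii)} the surrogate is itself fitted to data with another covariance. Their proofs rest on the distributional theory of Han and Xu, and hence on the convex Gaussian min-max theorem. We give a short, self-contained proof of both characterizations. The risk is quadratic, so its expectation involves only two moments of the interpolator, and we obtain these from three exact identities. The derivative formula behind the identities also gives concentration. In dimension $p$, the argument improves the probability of an $\eps$-deviation from $Cpe^{-p\eps^4/C}$ to $Ce^{-p\eps^2/C}$, locates the expected risk to within $C/p$, and allows noiseless labels.
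\end{abstract}

\section{Introduction}

Models are often trained on labels supplied by other models, as in knowledge distillation \citep{hinton} and weak-to-strong generalization \citep{burns}. \citet{ildiz} analyze this practice for over-parameterized linear regression with Gaussian features. Their main results say that the risk of the target model concentrates around an explicit deterministic value. Their Theorem 1 treats a fixed surrogate, and their Theorem 2 treats a surrogate trained in an earlier stage. Their findings on optimal surrogates and scaling laws are then derived from the deterministic formula.

Both theorems are deduced from a result of \citet{hanxu}, which describes every Lipschitz function of the minimum norm interpolator. The proof of that result for Gaussian designs takes about 25 pages with its preliminaries. Applying it twice requires further work, since the risk is Lipschitz only on bounded sets. This raises two questions: \emph{(i)} How much must one know about the interpolator to determine the risk of distillation? \emph{(ii)} Can that much be computed directly?

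\medskip
\noindent\textbf{Main contributions.} We show that the mean and the covariance suffice, and we compute them directly. The proof has two parts.
\begin{enumerate}
\item Integrating by parts in the design matrix gives the mean of the interpolator, and gives its covariance up to a scalar factor. The interpolation constraint then determines that factor (Proposition \ref{prop:moments}).
\item The derivative of the interpolator with respect to the Gaussian data has norm $O(p^{-1/2})$ in all moments up to an order proportional to $p$. This gives concentration.
\end{enumerate}
The second stage costs only a few more lines. The predicted risk is again quadratic in the surrogate, so the first part applies twice, and the chain rule extends the second part. We use no Gaussian comparison theorem, local law, leave-one-out expansion, vanishing ridge penalty, or restriction to a good event. The classical tools that we need are proved in Lemmas \ref{lem:gauss} and \ref{lem:inverse}.

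Our Theorems \ref{thm:one} and \ref{thm:two} strengthen Theorems 1 and 2 of \citet{ildiz}, with one clarification. They consider fixed aspect ratios larger than $1$, and we record that the constants depend on the distance of these ratios from $1$. The theorem of Han and Xu has the same dependence, and Proposition \ref{prop:gap} shows that the statements are false without it.

\subsection{Related work}

We discuss the existing routes to these risk formulas, and then the sources of our method.

\medskip
\noindent\textbf{Risk of the ridgeless interpolator.} \citet{hastie} obtain non-asymptotic formulas from an anisotropic local law by sending a ridge penalty to zero. \citet{cheng} obtain dimension-free formulas by a martingale argument. \citet{hanxu} use the convex Gaussian min-max theorem \citep{thrampoulidis}. These theories reach well beyond our setting, for instance to non-Gaussian designs. The approximation of the expected projection in Step 1 of our proof is known from \citet{derezinski}, who also work with the projection itself instead of a resolvent. Their argument uses rank-one updates.

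\medskip
\noindent\textbf{Distillation and self-training.} \citet{wuchen} prove a two-stage deterministic equivalent for random feature ridge regression, by extending earlier approximation results for random matrix functionals. \citet{zeinalpour} compute two-stage ridgeless risks within a deterministic-equivalence framework, and \citet{dang} derive asymptotic distillation risks for commuting covariances. \citet{wuyang} give a risk recursion for repeated self-training, expressed through the fixed point equations of Han and Xu. We claim no new risk formula. The idea of conditioning on the surrogate and treating one stage at a time is also already in \citet{ildiz}.

\medskip
\noindent\textbf{Gaussian integration by parts.} Combining integration by parts with the Poincar\'e inequality is a standard method for Gaussian random matrices \citep{pastur,hachem}. Closest to our calculation, \citet{bellec} apply the formula of \citet{stein} to the design matrix in order to de-bias penalized estimators. The first identity in our Lemma \ref{lem:identities} is a ridgeless analogue of their estimating equation (1.11), and the second plays the role of their variance formula (1.19). Our concentration step uses the inequality of Maurey and Pisier \citep{pisier}; see \citet{adamczak} for the use of such moment bounds with non-Lipschitz functions. What we add is the observation that, for the interpolator, these identities form a closed system once the interpolation constraint is included, and that solving it proves both distillation theorems.

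\section{Problem setup}\label{sec:setup}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\X^\dagger$ for the pseudo-inverse. For a random scalar, vector or matrix $U$, let $\|U\|_{L^q}=(\E\|U\|^q)^{1/q}$. The letter $C$ denotes a positive constant that depends only on the number $M$ in Assumption \ref{ass} and may change between occurrences.

A \emph{stage} is a triple $(n,\Sig,\sigma)$ with $n<p$. It draws $\X=\Z\Sig^{1/2}\in\R^{n\times p}$ and $\z=\sigma\etab\in\R^n$, where $\Z$ and $\etab$ have fresh independent $\Nn(0,1)$ entries. On input $\bt\in\R^p$, it outputs the minimum norm interpolator of the labels $\X\bt+\z$, namely
\begin{equation}\label{eq:stage}
\bh=\X^\dagger(\X\bt+\z).
\end{equation}

\noindent\textbf{Stage 1: Surrogate model.} The stage $(m,\Sig_s,\sigma_s)$ receives the ground truth $\bst$ and outputs $\bs$.

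\medskip
\noindent\textbf{Stage 2: Target model.} The stage $(n,\Sig_t,\sigma_t)$ receives $\bs$ and outputs $\bstt$. We evaluate this output by the excess risk
\[
\Rc(\bt)=\|\Sig_t^{1/2}(\bt-\bst)\|^2 .
\]

\begin{assumption}\label{ass}
For some $M>1$, we have $\|\bst\|\le M$, and each stage $(n,\Sig,\sigma)$ in use satisfies
\[
1+1/M\le\kappa:=p/n\le M,\qquad 0\le\sigma^2\le M,\qquad \|\Sig\|,\ \|\Sig^{-1}\|\le M .
\]
\end{assumption}

Any fixed ratio $\kappa>1$ is covered by enlarging $M$. The matrices $\Sig_s$ and $\Sig_t$ need not commute.\footnote{The hypotheses of Theorem 2 in \citet{ildiz} list $\|\Sig_s^{-1}\|$ twice. We read the second occurrence as $\|\Sig_t^{-1}\|$, which their proof requires to be bounded.}

\section{Analysis for model shift}\label{sec:one}

In this section the surrogate $\bs$ is deterministic and only Stage 2 is run. We first recall the prediction in Definition 1 of \citet{ildiz}, in lighter notation.

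\begin{definition}\label{def:one}
For a stage $(n,\Sig,\sigma)$, let $\tau>0$ be the unique solution of $\tr(\Sig(\Sig+\tau\I)^{-1})=n$. Put $\thb=\Sig(\Sig+\tau\I)^{-1}$ and $\Sm=\Sig(\Sig+\tau\I)^{-2}$. With $\g\sim\Nn(\bm 0,\I_p)$, define $\Y(\bt)$ and $\gamma(\bt)\ge0$ by
\[
\Y(\bt)=\thb\bt+\frac{\gamma(\bt)}{\sqrt p}\,\Sm^{1/2}\g,\qquad
\gamma^2(\bt)=\kappa\Big(\sigma^2+\E_{\g}\|\Sig^{1/2}(\Y(\bt)-\bt)\|^2\Big).
\]
Subscripts $s$ and $t$ refer to Stages 1 and 2. The asymptotic risk under model shift is
\begin{equation}\label{eq:pred1}
\bar\Rc^{s2t}(\bs)=\E_{\g}\Rc(\Y_t(\bs))
=\|\Sig_t^{1/2}(\thb_t\bs-\bst)\|^2+\frac{\gamma_t^2(\bs)}{p}\tr(\thb_t^2).
\end{equation}
\end{definition}

The expectation in the equation for $\gamma^2$ equals $\tau^2\bt^\top\Sm\bt+\gamma^2\tr(\thb^2)/p$. Since $\thb(\I-\thb)=\tau\Sm$, we have $n-\tr(\thb^2)=\tau\tr\Sm$, and therefore
\begin{equation}\label{eq:gamma}
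\frac{\gamma^2(\bt)}{p}=\frac{\sigma^2+\tau^2\bt^\top\Sm\bt}{\tau\tr\Sm}.
\end{equation}

\begin{restatable}{theorem}{thmone}\label{thm:one}
Let Assumption \ref{ass} hold and let $\|\bs\|\le M$. Then, for every $\eps\in(0,1]$,
\[
\P\big(|\Rc(\bstt)-\bar\Rc^{s2t}(\bs)|\ge\eps\big)\le Ce^{-p\eps^2/C}.
\]
Moreover, $|\E\Rc(\bstt)-\bar\Rc^{s2t}(\bs)|\le C/p$ when $p\ge C$.
\end{restatable}

The bound is uniform in $\bst$ and $\bs$, and it is at most $Cpe^{-p\eps^4/C}$. It therefore gives Theorem 1 of \citet{ildiz}. The main step is to show that $\bh$ and $\Y(\bt)$ have nearly the same first two moments.

\begin{restatable}{proposition}{propmoments}\label{prop:moments}
Consider a stage that satisfies Assumption \ref{ass}, with $p\ge C$. For every input $\bt\in\R^p$ and every quadratic polynomial $f(\x)=\x^\top\A\x+\ab^\top\x+c$,
\[
\big|\E f(\bh)-\E_{\g} f(\Y(\bt))\big|\le\frac Cp\,(\|\A\|+\|\ab\|)(1+\|\bt\|^2).
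\]
\end{restatable}

To describe the proof, let $\K=\X\X^\top$, which is almost surely invertible. Let $\Pb=\X^\dagger\X$ and $\Q=\I-\Pb$ be the projections onto the row space and the kernel of $\X$, and set
\[
\h=\bh-\bt,\qquad \w=\K^{-1}(\X\bt+\z),\qquad \vb=\X^\dagger\w,\qquad T=\tr(\K^{-1})=\|\X^\dagger\|_F^2 .
\]
The interpolator is determined by the two relations
\begin{equation}\label{eq:kkt}
\bh=\X^\top\w,\qquad \X\h=\z .
\end{equation}

\begin{restatable}{lemma}{lemidentities}\label{lem:identities}
Let Assumption \ref{ass} hold, let $p\ge C$, and fix $\bt$ with $\|\bt\|\le M$. With $\xib=\Sig^{-1}\bh+T\h+\vb$,
\[
\text{\rm(a)}\ \ \E\xib=\bm 0,\qquad
\text{\rm(b)}\ \ \E[\xib\bh^\top]=\E\big[\|\w\|^2\Q-\h\vb^\top\big],\qquad
\text{\rm(c)}\ \ \E[\bh^\top\h]=\sigma^2\E T .
\]
\end{restatable}

The vector $\vb$ and the fluctuations of $T$ are both of order $1/p$. Up to errors of this size, each identity supplies one piece of Definition \ref{def:one}. Identity (a), together with $\tr\Pb=n$, gives $T\approx1/\tau$ and the mean $\thb\bt$. Identity (b) shows that the covariance is a multiple of $\Sm$. Identity (c) shows that the multiple is \eqref{eq:gamma}. Appendix \ref{app:one} contains the proofs.

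\section{Risk characterization for the two-stage model}\label{sec:two}

We now let $\bs$ be the output of Stage 1. The prediction is obtained by substituting $\Y_s(\bst)$ for $\bs$ in \eqref{eq:pred1} and averaging. Its expanded form is Definition 3 of \citet{ildiz}.

\begin{definition}\label{def:two}
The asymptotic risk of the two-stage model is
\begin{align*}
\bar\Rc=\E_{\g}\bar\Rc^{s2t}(\Y_s(\bst))
&=\|\Sig_t^{1/2}(\I-\thb_t\thb_s)\bst\|^2+\frac{\E_{\g}\gamma_t^2(\Y_s(\bst))}{p}\tr(\thb_t^2)\\
&\qquad+\frac{\gamma_s^2(\bst)}{p}\tr\big(\Sm_s^{1/2}\thb_t\Sig_t\thb_t\Sm_s^{1/2}\big).
\end{align*}
\end{definition}

\begin{restatable}{theorem}{thmtwo}\label{thm:two}
Let Assumption \ref{ass} hold for both stages. Then, for every $\eps\in(0,1]$,
\[
\P\big(|\Rc(\bstt)-\bar\Rc|\ge\eps\big)\le Ce^{-p\eps^2/C}.
\]
Moreover, $|\E\Rc(\bstt)-\bar\Rc|\le C/p$ when $p\ge C$.
\end{restatable}

This gives Theorem 2 of \citet{ildiz}. The proof, in Appendix \ref{app:two}, applies Proposition \ref{prop:moments} to $f=\Rc$ in Stage 2 and to $f=\bar\Rc^{s2t}$ in Stage 1.

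It remains to justify the condition $\kappa\ge1+1/M$. \citet[Equation (2.1)]{hanxu} impose it in the ridgeless case, whereas the printed statements of \citet{ildiz} ask only for $1<\kappa\le M$. The following example, also proved in Appendix \ref{app:two}, shows that neither theorem holds uniformly over that larger range, even with the weaker tail bound.

\begin{restatable}{proposition}{propgap}\label{prop:gap}
Let $p$ be even, $n=p-1$, $\Sig_s=\Sig_t=\I$, $\sigma_s=\sigma_t=1$ and $\bst=\bm 0$. Let $\bs$ be either $\bm 0$ or the output of Stage 1 with $m=p/2$. In both cases the asymptotic risk is at most $n+1$, while $\liminf_{p\to\infty}\P(\Rc(\bstt)\ge n+2)>0$.
\end{restatable}

\section{Concluding remarks}

We have derived the risk of ridgeless distillation, for a fixed and for a trained surrogate, by differentiating the relations \eqref{eq:kkt}. The proof is short because quadratic polynomials are the only test functions that occur, and the map $f\mapsto\E_{\g}f(\Y(\cdot))$ preserves this class. It does not recover the results of \citet{hanxu} on general Lipschitz functions, non-Gaussian designs, or uniformity over a ridge penalty.

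Two extensions seem worth pursuing. One is to remove the bound on $\|\Sig^{-1}\|$, which would give an equally direct treatment of power-law spectra. The other is to find analogues of Lemma \ref{lem:identities} for the random feature models of \citet{wuchen}.

\appendix

\section{Proofs for Section \ref{sec:one}}\label{app:one}

For a random scalar, vector or matrix $U$, we write
\[
U=O(a)\quad\text{if}\quad \|U\|_{L^q}\le Ca\ \text{ for all }1\le q\le p/C .
\]
By the Cauchy--Schwarz inequality, $O(a)\,O(a')=O(aa')$. For deterministic $U$ and $p\ge C$, this is the usual notation. We begin with two classical facts.

\begin{lemma}[Stein; Maurey and Pisier]\label{lem:gauss}
Let $\g$ be a standard Gaussian vector, let $q\ge2$, and let $F=F(\g)$ be a rational function with $F,\nabla F\in L^q$. Then
\[
\E[\g F]=\E\nabla F\qquad\text{and}\qquad \|F-\E F\|_{L^q}\le2\sqrt q\,\|\nabla F\|_{L^q}.
\]
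\end{lemma}

\begin{proof}
A locally integrable quotient of analytic functions of one real variable has no poles. By Fubini's theorem, $F$ therefore extends smoothly to almost every line parallel to an axis. Integration by parts along these lines gives the first claim.

Let $\g'$ be an independent copy of $\g$ and put $\g_\phi=\g\sin\phi+\g'\cos\phi$. For each $\phi$, the vector $\g_\phi$ and its derivative $\dot\g_\phi$ are independent standard Gaussians. As above, $\phi\mapsto F(\g_\phi)$ almost surely has no poles. The inequalities of Jensen and Minkowski give
\[
\|F-\E F\|_{L^q}\le\|F(\g)-F(\g')\|_{L^q}\le\int_0^{\pi/2}\|\nabla F(\g_\phi)^\top\dot\g_\phi\|_{L^q}\,\dd\phi\le\frac\pi2\sqrt q\,\|\nabla F\|_{L^q}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inverse}
Under Assumption \ref{ass}, $\X^\dagger=O(p^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\W=(\Z\Z^\top)^{-1}$, so that $\|\X^\dagger\|^2\le M\|\W\|$, and let $d=p-n+1$. The number $1/W_{11}$ is the squared distance from the first row of $\Z$ to the span of the other rows. By rotation invariance,
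\begin{equation}\label{eq:chi}
1/(\ab^\top\W\ab)\sim\chi^2_d\qquad\text{for every unit vector }\ab .
\end{equation}
The unit sphere of $\R^n$ has a $1/4$-net of at most $9^n$ points, and $\|\W\|\le2\max\ab^\top\W\ab$ over such a net \citep[Lemmas 5.2 and 5.4]{vershynin}. For $q=\lfloor d/4\rfloor$ we have $\E(\chi_d^2)^{-q}=\prod_{j=1}^q(d-2j)^{-1}\le(2/d)^q$. Summing over the net gives $\|\W\|_{L^q}\le4\cdot9^{n/q}/d$. The claim follows because $d\ge p/(M+1)$.
\end{proof}

\noindent\textbf{Sizes.} We have $\z=O(\sqrt p)$, since $\E\|\etab\|^{2p}=\prod_{j=0}^{p-1}(n+2j)\le(3p)^p$. Also $\bh=\Pb\bt+\X^\dagger\z$ and $\w=(\X^\dagger)^\top\bh$. Hence, for any input $\bt=O(1)$, deterministic or random, Lemma \ref{lem:inverse} gives
\begin{equation}\label{eq:sizes}
\bh,\ \h,\ T=O(1),\qquad \w=O(p^{-1/2}),\qquad \vb=O(p^{-1}).
\end{equation}

\noindent\textbf{Derivatives.} Differentiating \eqref{eq:kkt} gives
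\[
\dd\bh=(\dd\X)^\top\w+\X^\top\dd\w,\qquad \X\,\dd\bh=\dd\z-(\dd\X)\h+\X\,\dd\bt .
\]
Multiply the first equation by $\Q$ and the second by $\X^\dagger$, and add them. The result is
\begin{equation}\label{eq:db}
\dd\bh=\Q(\dd\X)^\top\w+\X^\dagger\big(\dd\z-(\dd\X)\h\big)+\Pb\,\dd\bt .
\end{equation}
When only $\X$ varies, it follows that
\begin{equation}\label{eq:dw}
\dd\w=(\X^\dagger)^\top\big(\dd\bh-(\dd\X)^\top\w\big)=-\K^{-1}(\dd\X)\h-(\X^\dagger)^\top(\dd\X)^\top\w .
\end{equation}

\lemidentities*

\begin{proof}[Proof of Lemma \ref{lem:identities}]
Let $\x_i\sim\Nn(\bm 0,\Sig)$ be the $i$-th row of $\X$. By \eqref{eq:db} and \eqref{eq:dw},
\[
\frac{\partial w_i}{\partial X_{ij}}=-(\K^{-1})_{ii}h_j-(\X^\dagger)_{ji}w_i,\qquad
\frac{\partial\hat\beta_k}{\partial X_{ij}}=Q_{kj}w_i-(\X^\dagger)_{ki}h_j .
\]
Summing over $i$, we get
\[
\sum_i\nabla_{\x_i}w_i=-T\h-\vb,\qquad \sum_i w_i\frac{\partial\hat\beta_k}{\partial X_{ij}}=\|\w\|^2Q_{jk}-h_jv_k .
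\]
Let $\varphi$ be either $1$ or $\hat\beta_k$. The function $w_i\varphi$ is rational in $(\Z,\etab)$. By Lemma \ref{lem:inverse} and \eqref{eq:sizes}, it lies in $L^2$ together with its gradient. Lemma \ref{lem:gauss} thus gives $\E[\Sig^{-1}\x_iw_i\varphi]=\E\nabla_{\x_i}(w_i\varphi)$. Since $\sum_i\x_iw_i=\bh$, summing over $i$ yields
\[
\E[\xib\varphi]=\E\sum_iw_i\nabla_{\x_i}\varphi .
\]
The two choices of $\varphi$ give (a) and (b). For (c), the relations \eqref{eq:kkt} give $\bh^\top\h=\w^\top\z=(\X\bt+\z)^\top\K^{-1}\z$, whose expectation given $\X$ is $\sigma^2T$.
\end{proof}

\propmoments*

\begin{proof}[Proof of Proposition \ref{prop:moments}]
Put $\ub=\bh-\thb\bt$, so that $f(\bh)=f(\thb\bt)+\nabla f(\thb\bt)^\top\ub+\ub^\top\A\ub$. Scaling $(\bt,\sigma)$ by a positive factor scales $\ub$ and $\gamma(\bt)$ by the same factor. It therefore suffices to prove, for $\|\bt\|,\sigma,\|\A\|\le1$, that
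\begin{equation}\label{eq:goal}
\E\ub=O(1/p),\qquad \E[\ub^\top\A\ub]=\frac{\gamma^2(\bt)}{p}\tr(\A\Sm)+O(1/p).
\end{equation}
The equation for $\tau$ gives $(\kappa-1)/M\le\tau\le M(\kappa-1)$, so $M^{-2}\le\tau\le M^2$.

We will use two variance bounds. Taking $\z=\bm 0$ in \eqref{eq:db} recovers the classical formula $\dd\Pb=\Q(\dd\X)^\top(\X^\dagger)^\top+\X^\dagger(\dd\X)\Q$ \citep{golub}. Also $\dd T=-2\tr(\X^\dagger\K^{-1}\dd\X)$. Hence
\[
|\dd\tr(\A\thb\Q)|\le2\sqrt T\,\|\dd\X\|_F,\qquad |\dd T|\le2\sqrt T\,\|\X^\dagger\|^2\|\dd\X\|_F .
\]
Since $\|\dd\X\|_F\le\sqrt M\|\dd\Z\|_F$, Lemma \ref{lem:gauss} with $q=2$ gives
\begin{equation}\label{eq:var}
\|\tr(\A\thb\Q)-\E\tr(\A\thb\Q)\|_{L^2}\le C,\qquad \|T-\E T\|_{L^2}\le C/p .
\end{equation}

\noindent\textbf{Step 1: The mean.} Let $\bar T=\E T$ and $\bar\thb=\bar T(\Sig^{-1}+\bar T\I)^{-1}$, neither of which depends on $\bt$. By \eqref{eq:sizes} and \eqref{eq:var}, identity (a) reads
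\[
(\Sig^{-1}+\bar T\I)\E\bh=\bar T\bt+O(1/p).
\]
The matrix on the left has an inverse of norm at most $M$, and $\E\bh=(\E\Pb)\bt$. As $\bt$ ranges over the unit ball, we obtain $\E\Pb=\bar\thb+O(1/p)$ in operator norm. Since $\tr\Pb=n=\tr\thb$, it follows that $\tr(\bar\thb-\thb)=O(1)$. In terms of the eigenvalues $\lambda_i$ of $\Sig$, the $p$ eigenvalues of $\bar\thb-\thb$ are
\[
(\bar T-1/\tau)\cdot\frac{\lambda_i}{(1+\bar T\lambda_i)(1+\lambda_i/\tau)} .
\]
Each fraction lies in $[1/C,M]$, because $0\le\bar T\le C$. We conclude that
\begin{equation}\label{eq:mean}
\bar T=1/\tau+O(1/p),\qquad \E\Pb=\thb+O(1/p).
\end{equation}
In particular, $\E\ub=O(1/p)$.

\medskip
\noindent\textbf{Step 2: The covariance up to a scalar.} Since $\Sig^{-1}+\I/\tau=(\tau\thb)^{-1}$, we can write $\xib=(\tau\thb)^{-1}\ub+\rb$ with $\rb=(T-1/\tau)\h+\vb$. By (a) we have $\E[\xib\ub^\top]=\E[\xib\bh^\top]$, so (b) becomes
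\[
\E[\ub\ub^\top]=\tau\thb\,\E\big[\|\w\|^2\Q-\h\vb^\top-\rb\ub^\top\big].
\]
Multiply by $\A$ and take the trace. The two rank-one terms contribute at most $\tau\E[\|\h\|\|\vb\|+\|\rb\|\|\ub\|]$ in absolute value, which is $O(1/p)$ by \eqref{eq:sizes}, \eqref{eq:var} and \eqref{eq:mean}. The remaining term is $\tau\E[\|\w\|^2\tr(\A\thb\Q)]$. By \eqref{eq:var} and \eqref{eq:mean}, the trace is within $C$ of $\tr(\A\thb(\I-\thb))=\tau\tr(\A\Sm)$ in $L^2$. Since $\|\w\|^2=O(1/p)$, we obtain
\begin{equation}\label{eq:cov}
\E[\ub^\top\A\ub]=\nu\tr(\A\Sm)+O(1/p),\qquad\text{where }\nu=\tau^2\E\|\w\|^2 .
\end{equation}

\noindent\textbf{Step 3: The scalar.} Substitute $\bh=\ub+\thb\bt$ and $\h=\ub-(\I-\thb)\bt$ into (c). By Step 1,
\[
\E\|\ub\|^2=\frac{\sigma^2}{\tau}+\tau\bt^\top\Sm\bt+O(1/p)=\frac{\gamma^2(\bt)}{p}\tr\Sm+O(1/p),
\]
where the second equality is \eqref{eq:gamma}. Comparing with \eqref{eq:cov} for $\A=\I$ gives $(\nu-\gamma^2(\bt)/p)\tr\Sm=O(1/p)$. Since $|\tr(\A\Sm)|\le\tr\Sm$, we may replace $\nu$ by $\gamma^2(\bt)/p$ in \eqref{eq:cov}. This proves \eqref{eq:goal}.
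\end{proof}

\thmone*

\begin{proof}[Proof of Theorem \ref{thm:one}]
The bound on the expectation is Proposition \ref{prop:moments} with $f=\Rc$.

Let $D$ denote the Jacobian with respect to all the underlying standard Gaussian variables. For any stage whose input satisfies $\bt=O(1)$, formula \eqref{eq:db}, Lemma \ref{lem:inverse} and \eqref{eq:sizes} give
\begin{equation}\label{eq:jac}
\|D\bh\|\le\|D\bt\|+\sqrt M\big(\|\w\|+\|\X^\dagger\|(1+\|\h\|)\big)=\|D\bt\|+O(p^{-1/2}).
\end{equation}
Here the input $\bs$ is deterministic, so
\begin{equation}\label{eq:ready}
\bstt=O(1),\qquad D\bstt=O(p^{-1/2}).
\end{equation}
The function $F=\Rc(\bstt)-\bar\Rc^{s2t}(\bs)$ is rational in the Gaussian variables. By \eqref{eq:ready}, $F=O(1)$ and $\nabla F=2(D\bstt)^\top\Sig_t(\bstt-\bst)=O(p^{-1/2})$. Since $|\E F|\le C/p$, Lemma \ref{lem:gauss} provides $C_0=C_0(M)\ge1$ such that
\[
\|F\|_{L^q}\le C_0\sqrt{q/p}\qquad\text{whenever }2\le q\le p/C_0 .
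\]
We take $C_0$ so large that this range is empty for the small values of $p$ excluded above. Now let $q=p\eps^2/(eC_0)^2$, which is at most $p/C_0$. If $q\ge2$, Markov's inequality gives $\P(|F|\ge\eps)\le e^{-q}$. If $q<2$, then $e^{2-q}>1$. In both cases $\P(|F|\ge\eps)\le e^{2-q}$, as required.
\end{proof}

\section{Proofs for Section \ref{sec:two}}\label{app:two}

\thmtwo*

\begin{proof}[Proof of Theorem \ref{thm:two}]
Apply Proposition \ref{prop:moments} to Stage 2 with $f=\Rc$, conditionally on $\bs$. Since $\bs=O(1)$ by \eqref{eq:sizes},
\[
\big|\E\Rc(\bstt)-\E\bar\Rc^{s2t}(\bs)\big|\le\frac Cp\,\E\big[1+\|\bs\|^2\big]\le\frac Cp .
\]
By \eqref{eq:pred1} and \eqref{eq:gamma}, the function $\bar\Rc^{s2t}$ is a quadratic polynomial with
\[
\A=\thb_t\Sig_t\thb_t+\frac{\tr(\Sig_t\Sm_t)}{\tr\Sm_t}\,\thb_t(\I-\thb_t),\qquad \ab=-2\thb_t\Sig_t\bst .
\]
Thus $\|\A\|\le2M$ and $\|\ab\|\le2M^2$. Proposition \ref{prop:moments} for Stage 1 now gives $|\E\bar\Rc^{s2t}(\bs)-\bar\Rc|\le C/p$, which proves the bound on the expectation.

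Applying \eqref{eq:sizes} and \eqref{eq:jac} to Stage 1 and then to Stage 2 shows that \eqref{eq:ready} still holds, with $D$ taken over the Gaussian variables of both stages. The argument that follows \eqref{eq:ready}, applied to $F=\Rc(\bstt)-\bar\Rc$, gives the tail bound.
\end{proof}

\propgap*

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Here $\tau_t=1/n$ and $\tau_s=1$. From \eqref{eq:pred1} and \eqref{eq:gamma} we find $\bar\Rc^{s2t}(\bt)=n+(n/p)\|\bt\|^2$ and $\E_{\g}\|\Y_s(\bm 0)\|^2=1$. Both asymptotic risks are therefore at most $n+1$.

In terms of the data of Stage 2, the risk is $\|\Pb\bs+\X^\dagger\z\|^2$. This is at least $\|\X^\dagger\z\|^2$ for one of the two equally likely noise vectors $\pm\z$. By \eqref{eq:chi} with $d=2$, the variable $\|\X^\dagger\z\|^2=\z^\top\W\z$ is a ratio $\chi_n^2/\chi_2^2$ of independent chi-squared variables. Hence
\[
\P\big(\Rc(\bstt)\ge n+2\big)\ge\tfrac12\P\big(\chi_n^2/\chi_2^2\ge n+2\big)\longrightarrow\tfrac12\P(\chi_2^2\le1)>0 .\qedhere
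\]
\end{proof}

\end{document}
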